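\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tv}{var}

\begin{document}

\title[Path-divergence-kernel method]{Path-divergence-kernel method for linear responses and its optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an exact linear response formula for random dynamical systems that combines path perturbation, divergence and kernel differentiation. It needs no stable or unstable subspaces, and it allows multiplicative and parameterized noise.

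Let the noise have size $\eps$. At resolutions from $\eps$ to almost $\sqrt\eps$, the formula has asymptotically the least mean-square cost among all formulas valid for path observables. This holds uniformly in time, without hyperbolicity or mixing. Over very long time spans, a single sample approximates the linear response of the density of the observed path.

For smooth observables, the cost per step stays bounded as $\eps\to0$ under a moment condition that is weaker than uniform hyperbolicity. For a map with folds, we prove that no such formula has bounded cost: the least cost per step is $\eps^{-3/2}$ up to logarithms, and our formula attains it.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Main results}

Consider the path $x=(x_0,\dots,x_N)$ in $\R^M$ given by
\begin{equation}\label{e:system}
x_{n+1}=f_n^\gamma(x_n)+\eps\,\sigma_n^\gamma(x_n)\,b_n ,
\end{equation}
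where $x_0,b_0,\dots,b_{N-1}$ are independent standard Gaussian vectors. We write $\delta$ for $\partial/\partial\gamma$ at $\gamma=0$.

A linear response can be sampled by perturbing the path, by taking a divergence, or by differentiating the noise kernel. Each pair of these methods has been combined, and each combination deteriorates in some regime. The divergence-kernel formula of Ni \cite{DK}, for example, is costly under strong contraction and weak noise. Ni suggests that a complete method may have to use all three \cite[Section 3.5]{DK}, \cite{KD}. We construct such a method and compare it with every competitor in the following class.

A \emph{pathwise formula} is a square-integrable random pair $(v,W)$ in $\R^{M(N+1)}\times\R$, possibly using extra randomness, such that
\begin{equation}\label{e:formula}
\delta\,\E\Psi(x)=\E\left[\nabla\Psi(x)\cdot v+\Psi(x)W\right]
\end{equation}
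for every bounded Lipschitz function $\Psi$ of the path. The path method has $W=0$, and the kernel method has $v=0$. The \emph{cost at resolution $\ell$} is
\[
\cC_\ell(v,W):=\E W^2+\ell^{-2}\E|v|^2,
\]
and $\cC_\ell^*$ is its infimum over all pathwise formulas. The cost bounds the second moment of the integrand in \eqref{e:formula} whenever $\Psi^2+\ell^2|\nabla\Psi|^2\le1$. Thus $\ell=1$ corresponds to smooth observables, and small $\ell$ to densities.

Along a path, define the normalized tangent operator and perturbation by
\[
(Lu)_n:=\frac{u_{n+1}-\nabla f_n(x_n)u_n}{\sigma_n(x_n)},\qquad
X_n:=\frac{\delta f_n(x_n)}{\sigma_n(x_n)},\qquad 0\le n<N.
\]
The kernel method costs $\eps^{-2}\E|X|^2+O(N)$. Our formula is
\begin{equation}\label{e:triad}
\begin{split}
v&:=L^T\left(LL^T+\eps^2\ell^{-2}\right)^{-1}X,\qquad r:=X-Lv,\\
W&:=\dv v-x_0\cdot v_0+\sum_{n=0}^{N-1}\left(\frac{b_n\cdot r_n}{\eps}
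+\frac{\delta\sigma_n+v_n\cdot\nabla\sigma_n}{\sigma_n}\,(|b_n|^2-M)\right).
\end{split}
\end{equation}
Here $v$ is a vector field on the space $\R^{M(N+1)}$ of all paths, and $\dv$ is the divergence in that space. The field $v$ is the path part, $\dv v$ is the divergence part, and the sum is the kernel part. The minimum in
\[
J:=\E\min_u\left(\frac{|X-Lu|^2}{\eps^2}+\frac{|u|^2}{\ell^2}\right)
\]
is attained at $u=v$. Put
\[
\bar J:=J+\frac N{\ell^2},\qquad
\beta:=\sqrt{\log(1/\eps)},\qquad
\theta:=\frac{\ell^2}{\eps}\beta,\qquad
\theta_N:=\frac{\ell^2}{\eps}\sqrt{\log(N/\eps)} .
\]
The next two theorems assume only the smoothness stated in Section \ref{s:notation}. Their constants do not depend on $N$, $\eps$ or $\ell$.

\begin{theorem}[path-divergence-kernel formula and its optimality]\label{t:main}
Let $\eps\le\ell\le\sqrt\eps$, and define $(v,W)$ by \eqref{e:triad}. Let $h$ be the density of the observed path $y=x+\ell\eta$, where $\eta$ is an independent standard Gaussian vector.
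\begin{enumerate}
\item[(a)] The pair $(v,W)$ is a pathwise formula, and
\[
\delta\log h(y)=\E[S\mid y],\qquad\text{where}\quad S:=W+\eta\cdot v/\ell .
\]
\item[(b)] We have
\[
|\cC_\ell(v,W)-J|\le C\theta\bar J,\qquad
\cC_\ell(v,W)\le\cC_\ell^*+C\theta^2\bar J .
\]
\item[(c)] We have $\E|S-\delta\log h(y)|^2\le C\theta_N^2\bar J$.
\end{enumerate}
\end{theorem}

If $\E|X|^2\ge cN$, then $\bar J\le CJ$, so these are relative errors. As $\theta\to0$, part (b) identifies the least possible cost, including its leading constant, and \eqref{e:triad} attains it. Note that $\E S^2=\cC_\ell(v,W)$. So as $\theta_N\to0$, part (c) says that the conditional expectation can be dropped, and that $J$ is asymptotically the Fisher information of $y$.

The second theorem concerns smooth observables.

\begin{theorem}[cost in the zero-noise limit]\label{t:zero}
Define $(v,W)$ by \eqref{e:triad} with $\ell=\sqrt\eps$.
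\begin{enumerate}
\item[(a)] $\cC_1(v,W)\le C\,\E\tr(LL^T+\eps)^{-12}$.
\item[(b)] For small $\eps$, $\cC_1^*\ge\frac12\E\left[X\cdot(LL^T+\eps\beta^2)^{-1}X\right]-N$.
\item[(c)] For the deterministic system, with $\eps=0$ and $\sigma=1$, the pair
\[
v^0:=L^T(LL^T)^{-1}X,\qquad W^0:=\dv v^0-x_0\cdot v^0_0
\]
satisfies \eqref{e:formula} for $\Psi\in C_b^1$, and $\cC_1(v^0,W^0)\le C\,\E\tr(LL^T)^{-12}$.
\end{enumerate}
\end{theorem}

Uniform hyperbolicity gives a lower bound on $LL^T$. For a bounded cost per step, Theorem \ref{t:zero} shows that a negative moment of $LL^T$ is enough, and that a lower negative moment, in the direction $X$, is necessary. The third theorem evaluates the cost in three regimes.

\begin{theorem}[three regimes]\label{t:regimes}
Suppose that $f^\gamma$ and $\sigma^\gamma$ do not depend on $n$ and descend to the torus $\T^M$.
\begin{enumerate}
\item[(a)] Take $\ell=\sqrt\eps$. If $f$ is Anosov or expanding, then $\cC_1(v,W)\le CN$ for all $N$ and $\eps$. With $\sigma=1$, this also holds on a nonempty $C^2$-open set of smooth diffeomorphisms of $\T^4$ having hyperbolic fixed points of different indices.
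\item[(b)] Let $\eps\to0$, $N\to\infty$ and $\eps/\ell\to0$, with $\theta\le1$. Suppose that the average of the laws of $x_0,\dots,x_{N-1}$ on $\T^M$ converges to a measure whose Lyapunov exponents are almost everywhere nonzero. Then $\cC_1(v,W)\le\cC_\ell(v,W)=o(N\eps^{-2})$.
\item[(c)] There is a smooth family of circle maps with quadratic critical points, with $\sigma=1$, for which the following holds. For $\ell=\sqrt\eps$, small $\eps$ and all $N\ge30\beta^2$,
\[
c\,\beta^{-2}N\eps^{-3/2}\le\cC_1^*\le\cC_1(v,W)\le C\beta\,N\eps^{-3/2}.
\]
\end{enumerate}
\end{theorem}

The formula relates to the existing ones as follows.
\begin{enumerate}
\item Compared with the kernel method, it keeps the bound $O(N\eps^{-2})$ whenever $\theta\le1$, and it is cheaper in all three regimes.
\item Compared with the path-kernel and divergence-kernel methods \cite{PK,DK}, it has no damping rate that must exceed an expansion or contraction rate.
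\item Compared with the fast response method \cite{FR}, it is exact without hyperbolicity, and it never computes an unstable subspace or its dimension.
\end{enumerate}

\subsection{Literature review}

\subsubsection{Linear response methods}

The kernel method is the likelihood ratio method \cite{Glynn}. For hyperbolic systems, Ruelle's formula \cite{Ruelle} can be sampled by the fast response method \cite{FR} or by space splitting \cite{CW}. Both combine a path part with an unstable divergence. Linear response is also known for some partially hyperbolic systems and skew products \cite{Dolgopyat,AB,DH}. The divergence-kernel formula is developed further in \cite{Ni26}. The survey \cite{MM} remarks that the canonical Malliavin weight for scores is not known to minimize the variance. We know of no earlier bounds that match from above and below in the setting of Theorem \ref{t:main}.

The field $v$ is not new. The field $v^0$ is the least squares shadowing direction of Wang, Hu and Blonigan \cite{LSS}, and Tikhonov regularization of shadowing appears in \cite{SP}. Shadowing alone is biased \cite{NiBias}. The weight $W$ removes exactly both that bias and the bias from regularization. Hairer and Mattingly \cite{HM} use a regularized control to divide a derivative between the path and the noise.

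\subsubsection{Other sources of ideas}

The quantity $\cC^*_\ell$ is, up to normalization, the squared speed of the path law in the Hellinger--Kantorovich metric \cite{LMS}. Our second-moment identity is the classical Bochner identity, in the form of the Skorokhod isometry \cite{Nualart}. The description of hyperbolicity through the inverse of the tangent operator is due to Mather \cite{Mather}. The open set in Theorem \ref{t:regimes}(a) surrounds a skew product of Shub's type \cite{Shub}. The scale $\sqrt\eps$ for shadowing near a fold was observed by Hammel, Yorke and Grebogi \cite{HYG}. Gaussian approximation of small-noise filters, which is related to Theorem \ref{t:main}(c), was studied by Picard \cite{Picard}.

\subsection{Structure of paper}

Section \ref{s:notation} fixes notation. Section \ref{s:derive} proves Theorems \ref{t:main} and \ref{t:zero}, and discusses their use and their limits. Section \ref{s:examples} proves Theorem \ref{t:regimes}. The appendix contains an estimate needed for the last example.

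\section{Notations and assumptions}\label{s:notation}

\begin{assumption}
The maps $f_n^\gamma(x)$ and the positive scalars $\sigma_n^\gamma(x)$ are smooth in $(\gamma,x)$. Each of their partial derivatives of positive order is bounded, uniformly in $n$, and so are $\sigma_n$ and $1/\sigma_n$. The noise level satisfies $0<\eps\le1/3$.
\end{assumption}

In Section \ref{s:derive}, the constants $c,C>0$ depend only on $M$ and on these bounds up to order three. In Section \ref{s:examples} they may depend on the example.

The norm $|\cdot|$ of a sequence is its Euclidean norm. The indices $m,n$ denote times, while $\partial_i,\partial_j$ run over all $M(N+1)$ coordinates of the path. We write
\[
s:=\eps/\ell,\qquad K:=(LL^T+s^2)^{-1},\qquad Q:=N+|v|^2+s^{-2}|r|^2 .
\]
Then $\eps\le s^2\le1$, and
\begin{equation}\label{e:basic}
r=s^2KX,\qquad L^Tr=s^2v,\qquad \ell^2J=\E[X\cdot KX],\qquad \ell^2\bar J=\E Q .
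\end{equation}
For fixed $N$ and $\eps$, the field $v$ and its derivatives are bounded. Together with the Gaussian tails, this justifies the integrations by parts below.

\section{Derivation of the formula and of its optimality}\label{s:derive}

We use the states $x_n$, rather than the noises, as coordinates. In these coordinates the log-density couples only neighboring times, so long products of Jacobian matrices do not appear.

\subsection{Integration by parts on path space}

The path has density proportional to $e^{-V}$, with a constant independent of $\gamma$, where
\[
V=\frac{|x_0|^2}2+\sum_{n<N}\left(\frac{|b_n|^2}2+M\log\sigma_n^\gamma(x_n)\right),
\qquad b_n=\frac{x_{n+1}-f_n^\gamma(x_n)}{\eps\sigma_n^\gamma(x_n)} .
\]
Let $V'$ and $V''$ be the derivatives in $(\gamma,x)$. For a direction $\hat u=(a,u)$, put
\[
\hat u_n:=(a,u_n,u_{n+1}),\qquad R(\hat u):=Lu-aX,\qquad
\alpha_n(\hat u):=a\,\delta\log\sigma_n+u_n\cdot\nabla\log\sigma_n .
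\]
The derivative of $b_n$ along $\hat u$ is $\eps^{-1}R_n(\hat u)-\alpha_n(\hat u)b_n$. Hence
\begin{equation}\label{e:V1}
V'(\hat u)=x_0\cdot u_0+\eps^{-1}b\cdot R(\hat u)-\sum_n\alpha_n(\hat u)(|b_n|^2-M).
\end{equation}
Differentiating along a second direction $\hat z$ gives
\begin{equation}\label{e:V2}
V''(\hat u,\hat z)=\frac{R(\hat u)\cdot R(\hat z)}{\eps^2}
+\frac1\eps\sum_nb_n\cdot B_n(\hat u_n,\hat z_n)
+O\Big(\sum_n(1+|b_n|^2)|\hat u_n||\hat z_n|\Big),
\end{equation}
where
\[
B_n(\hat u_n,\hat z_n)=(\partial_{\hat z}R_n)(\hat u)-\alpha_n(\hat z)R_n(\hat u)-2\alpha_n(\hat u)R_n(\hat z).
\]
The coefficients of the bilinear map $B_n$ depend only on $x_n$. They and their first derivatives are bounded. With $\omega_n:=1+|b_n|+\eps|b_n|^2$, we get
\begin{equation}\label{e:V3}
\left|V''(\hat u,\hat z)-\eps^{-2}R(\hat u)\cdot R(\hat z)\right|
\le C\eps^{-1}\sum_n\omega_n|\hat u_n||\hat z_n| .
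\end{equation}

\begin{lemma}[path-space identities]\label{l:ibp}
Let $a$ be a constant, and let $u(x)$ be a bounded smooth field with bounded derivatives. Set $W[\hat u]:=\dv u-V'(\hat u)$. Then
\begin{align}
a\,\delta\E\Psi&=\E\left[\nabla\Psi\cdot u+\Psi W[\hat u]\right],\label{e:ibp}\\
\E W[\hat u]^2&=\E\left[V''(\hat u,\hat u)+\tr\big((\nabla u)^2\big)\right],\label{e:bochner}\\
\partial_iW[\hat u]&=W[(0,\partial_iu)]-V''(\hat u,(0,e_i)).\label{e:comm}
\end{align}
\end{lemma}

\begin{proof}
Add $\int\dv(\Psi ue^{-V})\,dx=0$ to $a\,\delta\E\Psi=-a\E[\Psi\,\delta V]$ to get \eqref{e:ibp}.

Let $\mathcal D=a\partial_\gamma+u\cdot\nabla$. If $\Psi$ also depends on $\gamma$, then \eqref{e:ibp} holds with $\mathcal D\Psi$ in place of $\nabla\Psi\cdot u$. Take $\Psi=W[\hat u]$, which has mean zero for every $\gamma$. This gives
\[
\E W[\hat u]^2=-\E\,\mathcal DW[\hat u]
=\E\left[V''(\hat u,\hat u)+\nabla V\cdot\nabla_uu-u\cdot\nabla\dv u\right].
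\]
Now $\E[\nabla V\cdot\nabla_uu]=\E\dv(\nabla_uu)$, and $\dv(\nabla_uu)=\tr((\nabla u)^2)+u\cdot\nabla\dv u$. This proves \eqref{e:bochner}. Finally, \eqref{e:comm} is the product rule.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}(a)]
Let $\hat v=(1,v)$. Then $R(\hat v)=-r$, so $W=W[\hat v]$ by \eqref{e:V1}, and \eqref{e:ibp} gives \eqref{e:formula}. For a test function $\phi$, apply \eqref{e:formula} to $\phi(\,\cdot+\ell\eta)$ and integrate by parts in $\eta$. The result is $\delta\E\phi(y)=\E[\phi(y)S]$.
\end{proof}

\subsection{Derivatives of the shadowing field}

\begin{lemma}\label{l:field}
On every path,
\[
\sum_i|L\partial_iv|^2\le CQ,\qquad
\sum_i|\partial_iv|^2\le Cs^{-2}Q,\qquad
\sum_{i,j}|\partial_i\partial_jv|^2\le Cs^{-4}Q .
\]
Moreover, $|v_n|^2+\sum_i|\partial_iv_n|^2\le C\eps^{-4}$ for each $n$.
\end{lemma}

\begin{proof}
Define $D(u,w):=(su-L^Tw,\;Lu+sw)$. The cross terms cancel, so
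\begin{equation}\label{e:dirac}
|D(u,w)|^2=s^2|u|^2+s^2|w|^2+|Lu|^2+|L^Tw|^2 .
\end{equation}
By \eqref{e:basic}, $\psi:=(v,r/s)$ solves $D\psi=(0,X)$, and $Q=N+|\psi|^2$.

The $n$th block row of $L$ and the entry $X_n$ depend only on $x_n$. Therefore, for every vector $\phi$,
\[
\sum_i|(\partial_iD)\phi|^2+\sum_{i,j}|(\partial_i\partial_jD)\phi|^2\le C|\phi|^2,
\qquad
\sum_i|\partial_iX|^2+\sum_{i,j}|\partial_i\partial_jX|^2\le CN .
\]
Differentiating the equation for $\psi$ gives
\begin{align}
D\partial_i\psi&=(0,\partial_iX)-(\partial_iD)\psi,\label{e:dpsi}\\
D\partial_i\partial_j\psi&=(0,\partial_i\partial_jX)-(\partial_i\partial_jD)\psi
-(\partial_iD)\partial_j\psi-(\partial_jD)\partial_i\psi.\notag
\end{align}
The first line gives $\sum_i|D\partial_i\psi|^2\le CQ$. By \eqref{e:dirac}, this proves the first two bounds, and also $\sum_i|\partial_i\psi|^2\le Cs^{-2}Q$. The second line then gives $\sum_{i,j}|D\partial_i\partial_j\psi|^2\le Cs^{-2}Q$, and the third bound follows.

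For the last assertion we use the Combes--Thomas argument. Conjugating $D$ by the diagonal matrix $e^{tn}$ changes it by $O(|t|)$ in norm. For $|t|\le cs$, the conjugated operator therefore has an inverse of norm at most $2/s$. Thus the blocks of $D^{-1}$ satisfy
\[
|(D^{-1})_{nm}|\le2s^{-1}e^{-cs|n-m|},
\]
and so $|\psi_n|\le Cs^{-2}$. The right side of \eqref{e:dpsi} has size $O(s^{-2})$ and is supported on two neighboring times. Hence $\sum_i|\partial_i\psi_n|^2\le Cs^{-7}\le C\eps^{-4}$.
\end{proof}

Splitting the expectation according to whether $|b_n|$ exceeds a large multiple of $\beta$, we obtain
\begin{equation}\label{e:trunc}
\E[\omega_n^kY]\le C\beta^k\E Y+C
\qquad\text{if } 0\le Y\le C\eps^{-4}\text{ and }k\in\{1,2\}.
\end{equation}
No independence between $Y$ and $b_n$ is needed.

\subsection{Optimality}

An exact minimizer of the cost satisfies $\nabla W=v/\ell^2$. The main point is that \eqref{e:triad} almost solves this equation.

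\begin{lemma}[approximate Euler--Lagrange equation]\label{l:EL}
\[
\ell^2\,\E|\nabla W-\ell^{-2}v|^2+\E\sum_i|\partial_iv|^2\le C\theta^2\bar J .
\]
\end{lemma}

\begin{proof}
Note that $\theta^2\bar J=\beta^2s^{-2}\E Q$, so Lemma \ref{l:field} bounds the second term.

For the first term, use \eqref{e:comm}. By \eqref{e:V3}, the leading part of $-V''(\hat v,(0,e_i))$ is $\eps^{-2}r\cdot Le_i$, which equals $\ell^{-2}v\cdot e_i$ by \eqref{e:basic}. Hence
\[
\E|\nabla W-\ell^{-2}v|^2
\le C\eps^{-2}\sum_n\E[\omega_n^2|\hat v_n|^2]+2\sum_i\E W[(0,\partial_iv)]^2 .
\]
By \eqref{e:trunc}, the first term on the right is at most $C\beta^2\eps^{-2}\E Q$.

Apply \eqref{e:bochner} to each field $\partial_iv$. Then use \eqref{e:V3}, \eqref{e:trunc} and Lemma \ref{l:field}, and bound $|\tr(A^2)|$ by the squared Hilbert--Schmidt norm of $A$. We get
\[
\sum_i\E W[(0,\partial_iv)]^2\le C\left(\eps^{-2}+\beta\eps^{-1}s^{-2}+s^{-4}\right)\E Q
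\le C\beta\eps^{-2}\E Q,
\]
because $s^2\ge\eps$. Multiply by $\ell^2$ to finish.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}(b)]
By \eqref{e:bochner}, \eqref{e:V3}, \eqref{e:trunc} and Lemma \ref{l:field},
\[
\left|\E W^2-\eps^{-2}\E|r|^2\right|\le C(\beta\eps^{-1}+s^{-2})\E Q\le C\theta\bar J .
\]
This is the first claim.

Let $(v',W')$ be any pathwise formula. Subtracting the two versions of \eqref{e:formula} gives
\[
\E[\nabla\Psi\cdot(v'-v)+\Psi(W'-W)]=0 .
\]
Since $W$ and $\nabla W$ are square-integrable, a cutoff argument lets us take $\Psi=W$. Therefore
\begin{align*}
\cC_\ell(v',W')-\cC_\ell(v,W)
&=\E(W'-W)^2+\ell^{-2}\E|v'-v|^2+2\E\left[(v'-v)\cdot(\ell^{-2}v-\nabla W)\right]\\
&\ge-\ell^2\E|\nabla W-\ell^{-2}v|^2 .
\end{align*}
Lemma \ref{l:EL} gives the second claim.
\end{proof}

\subsection{Linear response of the density from one sample}

We use the Brascamp--Lieb inequality \cite{BL} in the following form. If $e^{-U}$ is a probability density on a convex set and $U-k|x|^2/2$ is convex, with $k>0$, then $\Var F\le k^{-1}\E|\nabla F|^2$.

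\begin{proof}[Proof of Theorem \ref{t:main}(c)]
By (a), the quantity to bound is the minimum of $\E|S-g(y)|^2$ over functions $g$. If $\theta_N\ge c$, take $g=0$ and use (b). So we may assume that $\theta_N$ is small.

Regard $S=W(x)+\ell^{-2}(y-x)\cdot v(x)$ as a function of $(x,y)$. Then
\[
\nabla_xS=\nabla W-\ell^{-2}v+\ell^{-1}(\nabla v)^T\eta,
\]
and Lemma \ref{l:EL} gives $\ell^2\E|\nabla_xS|^2\le C\theta^2\bar J$. The law of $x$ given $y$ need not be log-concave, so we first modify the tails of the noises.

Let $a=A\sqrt{\log(N/\eps)}$, with $A$ a large constant. Let $\phi(b)=|b|^2/2$ for $|b|\le a$, and $\phi(b)=a|b|-a^2/2$ otherwise. This function is convex, and $|\nabla\phi|\le a$. Under a new measure $\tilde\PP$, let each $b_n$ have density proportional to $e^{-\phi}$, and condition each $\eta_n$ on $|\eta_n|\le a$.

Let $\Omega_0$ be the event that $|x_0|$ and all $|b_n|,|\eta_n|$ are at most $a$. For large $A$, the measures $\PP$ and $\tilde\PP$ agree on $\Omega_0$ up to a factor $2$. Both give $\Omega_0^c$ probability at most $C(\eps/N)^{A^2/4-1}$. Also,
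\[
|S|+|\nabla_xS|\le C(N/\eps)^C(1+|x_0|+|b|+|\eta|)^2,
\]
with $C$ independent of $A$. Let $S_0=\sup_{\Omega_0}|S|$. By Cauchy--Schwarz, we can fix $A$ so that the integral of $S_0^2+S^2+|\nabla_xS|^2$ over $\Omega_0^c$ is $O(1)$ under both measures.

Call $y$ regular if $|y_{n+1}-f_n(y_n)|\le1$ for all $n$. Since $\eps a\le\ell a\le A\theta_N$ is small, $y$ is regular on $\Omega_0$. Under $\tilde\PP$, given a regular $y$, the path $x$ lies in the convex set $\{\max_n|x_n-y_n|\le\ell a\}$. Its potential there is
\[
\frac{|x-y|^2}{2\ell^2}+\frac{|x_0|^2}2+\sum_n\big(\phi(b_n(x))+M\log\sigma_n(x_n)\big).
\]
On this set $|b_n|\le C/\eps$, so $|\nabla^2b_n|\le C/\eps$. The Hessian of the potential is therefore at least $\ell^{-2}-Ca/\eps\ge\frac12\ell^{-2}$.

Let $g(y)$ be $\tilde\E[S\mid y]$, truncated to $[-S_0,S_0]$. The Brascamp--Lieb inequality gives
\[
\E|S-g|^2\le2\tilde\E\left[|S-g|^2\,1_{\Omega_0}\right]+C
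\le4\ell^2\tilde\E|\nabla_xS|^2+C
\le8\ell^2\E|\nabla_xS|^2+C .
\]
Since $\theta_N^2\bar J\ge1$, the claim follows.
\end{proof}

\subsection{Zero-noise limit}

Even for a hyperbolic map, \eqref{e:V3} only gives $\E W^2=O(N/\eps)$. We remove the factor $1/\eps$ by shadowing the middle term of \eqref{e:V2} and integrating by parts again. This step replaces any assumption on decay of correlations.

\begin{proof}[Proof of Theorem \ref{t:zero}(a)]
Now $s^2=\eps$. Let $\Lambda=N^{-1}\E\tr K^{12}$. Since $L$ is bounded, $K\ge c$ and $\Lambda\ge c$. For a random sequence $u$ and a random block matrix $A$, define
\[
\|u\|_p:=\Big(\frac1N\E\sum_n|u_n|^p\Big)^{1/p},\qquad
\|A\|_p:=\sum_{k\in\mathbb Z}\big\|(A_{n,n+k})_n\big\|_p .
\]
H\"older's inequality holds for products of matrices and sequences in these norms. Also $\E|\tr A|\le MN\|A\|_1$.

We first show that $\|K\|_4\le C\Lambda^{1/4}$. Let $\mathsf n$ be multiplication by the time index. As $LL^T$ is block tridiagonal, $H_1=[\mathsf n,LL^T]$ and $H_2=[\mathsf n,H_1]$ are bounded. The matrix with blocks $(n-m)^2K_{nm}$ is
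\[
[\mathsf n,[\mathsf n,K]]=2KH_1KH_1K-KH_2K .
\]
The fourth power of its Schatten $4$-norm is at most $C\tr K^{12}$, and the same is true of $K$. The $\ell^4$ norm of any block diagonal is bounded by the Schatten $4$-norm. So the $k$th diagonal of $K$ has norm at most $C(1+k^2)^{-1}\Lambda^{1/4}$, and we sum over $k$.

For $0\le d\le4$, say that a sequence or matrix has \emph{degree $d$} if its $\|\cdot\|_{4/d}$ norm is at most $C\Lambda^{d/4}$. Degree $d$ implies every higher degree, and degrees add under products. The matrix $K$ has degree $1$, while $L$, $X$ and $\nabla X$ have degree $0$.

For a field $Y(x)$, let $u=L^TKY$. Differentiation gives
\begin{equation}\label{e:gradu}
\nabla_zu=(I-L^TKL)(\nabla_zL)^TKY+L^TK\big(\nabla_zY-(\nabla_zL)u\big).
\end{equation}
The maps $z\mapsto(\nabla_zL)^TKY$ and $z\mapsto(\nabla_zL)u$ are banded. Their blocks are bounded by $C$ times neighboring entries of $KY$ and $u$. So if $Y$ and $\nabla Y$ have degrees $d$ and $d+1$, then $u$ and $\nabla u$ have degrees $d+1$ and $d+2$.

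Taking $Y=X$ shows that $v$ and $\nabla v$ have degrees $1$ and $2$. Also $r/\eps=KX$ has degree $1$. Put $Y_n:=B_n(\hat v_n,\hat v_n)$. By \eqref{e:bochner} and \eqref{e:V2},
\[
\E W^2+\E|v|^2\le CN\Lambda+\eps^{-1}\E[b\cdot Y].
\]
For this $Y$, the degrees of $Y$ and $\nabla Y$ are $2$ and $3$. Hence $KY$ and $u=L^TKY$ have degree $3$, and $\nabla u$ has degree $4$.

We have $Y=Lu+\eps KY$ and $\E W[(0,u)]=0$. By \eqref{e:V1}, these give
\[
\eps^{-1}\E[b\cdot Y]
=\E\Big[b\cdot KY+\dv u-x_0\cdot u_0+\sum_n\alpha_n(0,u)(|b_n|^2-M)\Big].
\]
Each term is $O(N\Lambda)$ by H\"older's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:zero}(b) and (c)]
For (b), apply Theorem \ref{t:main}(b) with $\ell=\sqrt\eps/\beta$, so that $s^2=\eps\beta^2$ and $\theta=1/\beta$. Then
\[
\cC_1^*\ge\ell^2\cC_\ell^*\ge\ell^2J-C\beta^{-1}(\ell^2J+N),
\]
and we conclude by \eqref{e:basic}.

For (c), fix $N$ and let $\eps\to0$ with $\sigma=1$. Forward substitution gives a right inverse of $L$, so $LL^T\ge c^N$ on all paths. By dominated convergence, $v\to v^0$ and
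\[
W\to W^0+b\cdot(LL^T)^{-1}X
\]
in $L^2$, where the limits are evaluated on the deterministic orbit of $x_0$. That orbit is independent of $b$. So the last term contributes nothing to \eqref{e:formula}, and dropping it lowers the cost. The left side of \eqref{e:formula} converges by pathwise differentiation. Passing to the limit in (a) completes the proof.
\end{proof}

\begin{corollary}[response of deterministic systems]
Let $\eps=0$, $\Phi\in C_b^1$ and $\Psi_N=\sum_{n<N}\Phi(x_n)$. Suppose that
\[
\E\tr(LL^T)^{-12}+\Var\Psi_N\le\Lambda N
\]
for all $N$ and all $\gamma$ in an interval. Then the functions $\gamma\mapsto N^{-1}\E\Psi_N$ are uniformly Lipschitz. If they converge, the limit has a linear response at almost every $\gamma$.
\end{corollary}

\begin{proof}
Every pathwise formula has $\E W=0$. So Cauchy--Schwarz gives
\begin{equation}\label{e:FRI}
|\delta\E\Psi|^2\le\cC_1(v,W)\left(\Var\Psi+\E|\nabla\Psi|^2\right).
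\end{equation}
Apply this at each $\gamma$ to $\Psi_N$ and $(v^0,W^0)$.
\end{proof}

\subsection{Discussions}

Computing $v$ takes one block tridiagonal solve. By \eqref{e:gradu}, $\dv v$ involves only a fixed number of central block diagonals of $K$. A forward and a backward elimination produce these, so the work is $O(NM^3)$ per parameter. Unlike the method of \cite{DK}, this one stores the path.

The results have the following limits.
\begin{enumerate}
\item The lower bounds concern formulas valid for all path observables. They do not exclude a cheaper estimator for one observable or for a one-time marginal.
\item Optimality for general systems is proved only when $\theta$ is small. At resolution $1$, a gap remains between the moments in Theorem \ref{t:zero}(a) and (b). We have not optimized the exponent $12$.
\item The constants depend on the dimension. For a discretized SDE, they also depend on the time step.
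\end{enumerate}

\section{Examples for linear responses}\label{s:examples}

\subsection{Hyperbolic maps and an open set of non-Anosov maps}

\begin{lemma}\label{l:dom}
Let $f$ be a local diffeomorphism of $\T^M$ with a continuous invariant splitting $E^-\oplus E^+$. Suppose that in some continuous metric the product of $\|\nabla f|_{E^-}\|$ and $\|(\nabla f|_{E^+})^{-1}\|$ is less than $1$ everywhere. Let $\kappa$ be a continuous function strictly larger than both norms. Suppose that for some $\vartheta<1$,
\begin{equation}\label{e:LD}
\E\prod_{j=n}^{n+m-1}\kappa(x_j)^{24}\le C\vartheta^m\qquad\text{for all }n,m,\eps .
\end{equation}
Then $\E\tr(LL^T+\eps)^{-12}\le CN$.
\end{lemma}

\begin{proof}
Fix a small $\rho_0$. Delete from $L$ the block rows with $|x_{n+1}-f(x_n)|>\rho_0$, and call the result $L_1$. By eigenvalue interlacing, $\tr(LL^T+\eps)^{-12}$ is at most $\tr(L_1L_1^T)^{-12}$ plus $M\eps^{-12}$ for each deleted row. A row is deleted with probability at most $Ce^{-c/\eps^2}$, so these rows contribute $O(N)$ in expectation.

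The operator $L_1$ is a direct sum over segments of $\rho_0$-pseudo-orbits. On each segment, push $E^+$ forward from the first point and pull $E^-$ back from the last. Thin cones around $E^+$ and $E^-$ are strictly invariant under $\nabla f$ and its inverse respectively. So for small $\rho_0$, the transported spaces stay in these cones. They are then uniformly transverse, and $\kappa$ bounds their one-step rates.

Solve $L_1u=Y$ by propagating the $E^-$ component of each source term forward and its $E^+$ component backward. This defines a right inverse $P$ with $|P_{nm}|\le C\prod_j\kappa(x_j)$. The product is over $m<j<n$ or over $n\le j\le m$.

By \eqref{e:LD} and Minkowski's inequality over the block diagonals, $\E\tr(P^TP)^{12}\le CN$. Finally, $(L_1L_1^T)^{-1}\le P^TP$, because $L_1^T(L_1L_1^T)^{-1}Y$ is the solution of least norm.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:regimes}(a)]
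By Theorem \ref{t:zero}(a), it is enough to check the hypotheses of Lemma \ref{l:dom}. For Anosov and expanding maps, an adapted metric allows a constant $\kappa<1$.

For the open set, let $A=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$. Its eigenvalues are $\lambda^{\pm1}$, with $\lambda>2$, and we denote its unit eigenvectors by $e_\pm$. Choose a smooth function $\zeta$ on $\T^2$ with
\[
\zeta(0)=0,\qquad -\tfrac12\lambda^{-1}\le\nabla_{e_-}\zeta\le2-\lambda^{-1}=\nabla_{e_-}\zeta(0).
\]
Let $\chi$ be a bump function with values in $[0,1]$, supported in the ball $B_\rho$, with $\chi(0)=1$. For large $k$, define a diffeomorphism of $\T^2\times\T^2$ by
\[
f_*(z,w):=\big(A^kz,\;Aw+\chi(z)\zeta(w)e_-\big).
\]
The transitive invariant torus $\{w=0\}$ contains hyperbolic fixed points of unstable dimensions $2$ and $3$. These fixed points persist under perturbation.

The Jacobian matrix of $f_*$ is triangular. Its diagonal entries
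\[
\lambda^k,\qquad\lambda,\qquad\lambda^{-1}+\chi\nabla_{e_-}\zeta,\qquad\lambda^{-k}
\]
are uniformly separated. The graph transform gives a continuous frame in which the matrix is diagonal with these entries. Let $E^+$ be spanned by the first two lines and $E^-$ by the last two. This dominated splitting persists for $f$ near $f_*$. We may take $\kappa\le3$ everywhere and $\kappa=\frac12$ outside $U:=B_{2\rho}\times\T^2$.

It remains to estimate the visits to $U$. Call a probability measure \emph{standard} if it lies on a graph over the $e_+$ coordinate of $z$, and if the following hold. The base interval has length between $1/20$ and $1/10$, the graph has first and second derivatives at most $1$, and the log-density on the base is $1$-Lipschitz.

For $k$ large in terms of $\rho$, the map $f_*$ stretches the base affinely by $\lambda^k$ and strictly improves the three bounds. So if $f$ is $C^2$-close to $f_*$, then every translate $f+\eps b$ sends a standard measure to a mixture of standard measures. The preimage of each new piece has length $O(\lambda^{-k})$. Hence the pieces whose preimages meet $U$ have total weight at most $p:=C_1(\rho+\lambda^{-k})$, where $C_1$ is an absolute constant.

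The law of $x_0$ on the torus is bounded by a multiple of Lebesgue measure, which is a mixture of standard measures. Conditioning on the noise and using induction, we get $\PP(x_j\in U\text{ for all }j\in I)\le Cp^{|I|}$ for every finite set $I$. Expanding the product of the factors $2^{-24}+3^{24}1_U(x_j)$ gives \eqref{e:LD} with $\vartheta=2^{-24}+3^{24}p$. This is less than $1$ when $\rho$ is small and $k$ is large.
\end{proof}

\subsection{Nonzero Lyapunov exponents}

\begin{proof}[Proof of Theorem \ref{t:regimes}(b)]
By Theorem \ref{t:main}(b), it suffices to prove $\eps^2J/N\to0$. The limit measure is $f$-invariant. Let $\mu$ be its natural extension to two-sided orbits, and let $\tau$ be the shift.

For a continuous vector-valued function $Z$ of finitely many coordinates, use the trial sequence $u_n=Z(\tau^nx)$, set to zero near the two ends. Since $\eps/\ell\to0$,
\[
\limsup\frac{\eps^2J}N\le C\int\left|\delta f(x_0)-Z\circ\tau+\nabla f(x_0)Z\right|^2d\mu .
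\]
Such functions $Z$ are dense in $L^2(\mu)$. So it is enough to show that $Z\mapsto Z\circ\tau-\nabla f(x_0)Z$ has dense range.

If $\xi$ is orthogonal to the range, then $\xi\circ\tau^{-1}=\nabla f(x_0)^T\xi$. The transposed cocycle over $\tau^{-1}$ has the same Lyapunov exponents as $f$. By the one-sided Oseledets theorem, $n^{-1}\log|\xi\circ\tau^{-n}|$ converges to one of them almost everywhere on $\{\xi\ne0\}$. By Poincar\'e recurrence, the limit is zero. Hence $\xi=0$.
\end{proof}

\subsection{A circle map with folds}

Fix a smooth increasing map $\varphi$ of $[0,1]$ onto itself, with $\varphi'>0$ in the interior. Let it equal $t^2$ near $0$ and $1-(1-t)^2$ near $1$. For a large odd $q$, let $Z$ be the continuous zigzag map of $[0,1]$ with $q$ full branches of slopes $\pm q$ and $Z(0)=0$. Define
\[
f:=\varphi\circ Z\circ\varphi^{-1}\quad\text{on }[0,1],\qquad f(x+1):=f(x)+1 .
\]
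Then $f$ is smooth, and $f(x)=q^2x$ near $0$. At $x_*:=\varphi(2/q)$ it has a quadratic minimum with value $0$.

Let $f^\gamma=f-\gamma\chi_1$ and $\sigma=1$. Here $\chi_1$ is a periodic unimodal bump, equal to $1$ near $x_*$ and supported in the two adjacent branches. Put $w=\varphi'\circ\varphi^{-1}$, extended periodically. The function $w^2$ is Lipschitz and is comparable to $d(x):=\operatorname{dist}(x,\mathbb Z)$. Moreover,
\begin{equation}\label{e:conj}
|f'(x)|\,w(x)=q\,w(f(x)).
\end{equation}

\begin{lemma}\label{l:density}
Fix $q$ large. For small $\eps$, the following hold modulo $1$.
\begin{enumerate}
\item[(i)] The densities of $x_n$ and $f(x_n)$ are at most $C/w$.
\item[(ii)] For $n\ge1$, the density $h_n$ of $x_n$ satisfies $h_n\ge c$ and $|\delta h_n|\le h_n/(4\eps)$ on a fixed neighborhood of $x_*$.
\item[(iii)] The $k$-step laws from any two points differ by at most $C\eps^{-1}2^{-k}$ in total variation.
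\end{enumerate}
\end{lemma}

\begin{proof}
The density in the coordinate $t=\varphi^{-1}(x)$ is $H_n=wh_n$. Let $\tv$ denote variation on $(0,1)$. The transfer operator $\mathcal Z$ of $Z$ satisfies $\tv\mathcal ZH\le q^{-1}\tv H$. With the operators of Lemma \ref{l:noise},
\[
H_{n+1}=\mathcal N\mathcal ZH_n,\qquad
\delta H_{n+1}=\mathcal N\mathcal Z\,\delta H_n+\eps^{-1}\mathcal N'\mathcal Z(\chi_1H_n).
\]
Take $q\ge4C_0$, and use $\sup|H|\le|\int H\,dt|+\tv H$. Then $\tv H_{n+1}\le C_0+\frac12\tv H_n$. So $\tv H_n$ is bounded independently of $n$, $\eps$ and $q$, which proves (i).

In the same way, $\mathcal N\mathcal Z$ halves the variation of functions of mean zero. One step from a point gives variation at most $C/\eps$, so (iii) follows.

For large $q$ we have $\mathcal ZH_n\ge3/4$. As $\mathcal N1\to1$ uniformly near $x_*$, this gives $H_{n+1}\ge1/2$ there. The supremum and variation of $\mathcal Z(\chi_1H_n)$ are $O(1/q)$, and $\delta H_n$ has mean zero. The second recursion thus gives $\sup|\delta H_n|\le C'/(q\eps)$, with $C'$ independent of $q$. This proves (ii).
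\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{t:regimes}(c)]
Let $w_n=(w(x_n)^2+\eps)^{1/2}$. Call step $n$ good if $|f'(x_n)|w_n\ge2w_{n+1}$. We have
\[
w_{n+1}^2\le w(f(x_n))^2+C\eps(1+|b_n|).
\]
So by \eqref{e:conj}, on a bad step both $w(f(x_n))^2$ and $w_{n+1}^2$ are at most $C\eps(1+|b_n|)$.

Define a trial sequence backward from $u_N=0$. Put $u_n=0$ on bad steps, and solve $(Lu)_n=X_n$ on good steps. Then
\[
\frac{|u_n|}{w_n}\le\frac12\,\frac{|u_{n+1}|+1}{w_{n+1}} .
\]
It follows that $|u_n|/w_n\le\eps^{-1/2}$ and $|u|^2\le C\sum_nw_n^{-2}$. By Lemma \ref{l:density}(i), $\E w_n^{-2}\le C\eps^{-1/2}$.

The residual $X_n-(Lu)_n$ vanishes on good steps. On bad steps its square is at most $C(1+|b_n|)$. Given $b_n$, the step is bad with probability at most $C\sqrt{\eps(1+|b_n|)}$, again by Lemma \ref{l:density}(i). Thus
\[
\E|u|^2\le CN\eps^{-1/2},\qquad\E|X-Lu|^2\le CN\eps^{1/2}.
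\]
Hence $\bar J\le CN\eps^{-3/2}$. Apply Theorem \ref{t:main}(b), with $\theta=\beta$.
\end{proof}

For the lower bound we use the following effect. A true orbit that passes near $x_*$ lands to the right of the fixed point $0$, or on it. With noise, the orbit may land on the left and escape in that direction. This event has probability of order $\sqrt\eps$. It can be seen at resolution $1$, and its probability changes by a constant factor when $\gamma$ changes by $\eps$.

\begin{proof}[Proof of the lower bound in Theorem \ref{t:regimes}(c)]
Choose $\rho$ so that $f(x)=q^2x$ and $\chi_1=0$ on $[-2\rho,2\rho]$. Let $\chi$ be a bump equal to $1$ near $x_*$. Take its support inside the neighborhood of Lemma \ref{l:density}(ii), and so small that $\chi_1=1$ and $0\le f\le\rho/2$ on it. Let $\phi$ increase linearly from $0$ to $1$ on $[\rho,2\rho]$ and be constant on each side.

Put $N_0=\lceil10\beta^2\rceil$. For a window $(x_0,\dots,x_{N_0})$, translated by an integer so that $x_0\in[0,1)$, define
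\[
\Psi:=\chi(x_0)\max_{1\le k\le N_0}\min\Big\{\phi(-x_k),\ \min_{1\le j<k}\big(1-\phi(x_j)\big)\Big\}.
\]
Its Lipschitz constant does not depend on $\eps$.

Condition on $x_0\in\operatorname{supp}\chi$. Let $\tau$ be the first $k\ge1$ with $|x_k|\ge2\rho$, capped at $N_0$. From time $1$ to time $\tau$, the orbit follows the linear recursion $x_{j+1}=q^2x_j+\eps b_j$. At time $N_0$, that recursion has the value $q^{2(N_0-1)}\Xi$, where
\[
\Xi:=f(x_0)+\eps\sum_{j<N_0}q^{-2j}b_j .
\]
The variable $\Xi$ is Gaussian with standard deviation $\eps\nu$, where $1\le\nu\le1.01$.

Outside an event of probability $O(\eps^9)$, we have $|\Xi|\ge\eps^{10}$ and $\eps|b_j|\le\rho/4$ for all $j$. In that case the orbit exits by time $N_0$. Moreover, the linear recursion keeps its sign once its modulus reaches $\rho$. Hence, outside that event,
\[
\Psi=\chi(x_0)1_{\{x_\tau\le-2\rho\}}=\chi(x_0)1_{\{\Xi<0\}} .
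\]

The likelihood ratio weight of the window is $-\eps^{-1}\sum_jb_j\chi_1(x_j)$. It is a martingale with $L^2$ norm at most $\sqrt{N_0}/\eps$, and its value at time $\tau$ is $-b_0/\eps$. Let $G$ be the standard Gaussian density, $\bar G$ its upper tail, and $t=f(x_0)/(\eps\nu)\ge0$. Optional stopping gives
\[
\E[\Psi\mid x_0]=\chi\,\bar G(t)+O(\eps^9),\qquad
\delta\E[\Psi\mid x_0]=\chi\,\frac{G(t)}{\eps\nu}+O(\eps^3).
\]

Now start the window at a time $n\ge1$. For $t\ge0$ we have $\bar G(t)\le\sqrt{\pi/2}\,G(t)$. Since the minimum at $x_*$ is quadratic, Lemma \ref{l:density}(i) and (ii) give
\[
\delta\E\Psi\ge\frac1{2\eps}\int\chi\,h_n\,G(t)\,dx_0-O(\eps^3)\ge c\eps^{-1/2},
\qquad \PP(\Psi>0)\le C\eps^{1/2}.
\]
The gradient of $\Psi$ vanishes almost everywhere on $\{\Psi=0\}$. Thus $\E[\Psi^2+|\nabla\Psi|^2]\le C\eps^{1/2}$.

Let $\Psi_\Sigma$ be the sum of $m=\lfloor N/(2N_0)\rfloor$ copies of $\Psi$, started at times $N_0,3N_0,5N_0,\dots$. The copies depend on disjoint sets of coordinates. By Lemma \ref{l:density}(iii), copies whose indices differ by $j$ have covariance $O(\eps^{5j})$. Therefore
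\[
\delta\E\Psi_\Sigma\ge cm\eps^{-1/2},\qquad
\Var\Psi_\Sigma+\E|\nabla\Psi_\Sigma|^2\le Cm\eps^{1/2}.
\]
By \eqref{e:FRI}, every pathwise formula has cost at least $cm\eps^{-3/2}$ at resolution $1$.
\end{proof}

\appendix

\section{Noise in the zigzag coordinate}

Let $G_\eps$ be the centered Gaussian density with standard deviation $\eps$. For $g=G_\eps$ or $g=\eps G_\eps'$, put $k(x,y)=w(x)g(x-y)/w(y)$. Let $\mathcal N$ and $\mathcal N'$ be the respective operators
\[
H\longmapsto\sum_{j\in\mathbb Z}\int_0^1k(\,\cdot+j,y)H(y)\,dy .
\]

\begin{lemma}\label{l:noise}
There is a constant $C_0$, depending only on $\varphi$, such that both $\tv\mathcal NH$ and $\tv\mathcal N'H$ are at most $C_0(\tv H+\sup|H|)$.
\end{lemma}

\begin{proof}
It suffices to bound $\int_\R|\int\partial_xk\,H\,dy|\,dx$. The functions $|g|$, $\eps|g'|$ and $|xg|/\eps$ are at most $CG_{2\eps}$. Also $|w'|\le Cd^{-1/2}$, and
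\[
\int G_{2\eps}(x-y)\,d(x)^{\pm1/2}dx\le C(d(y)+\eps)^{\pm1/2}.
\]

For $d(y)\le\eps$, these bounds give $\int|\partial_xk|\,dx\le C\eps^{-1/2}/w(y)$. So the part $H1_{\{d\le\eps\}}$ contributes at most $C\sup|H|$.

For the other part, let $m=w'/w$, so that $\partial_xk=-\partial_yk+k\,(m(x)-m(y))$. The function $m(x)-\frac\pi2\cot\pi x$ is smooth and periodic. Hence
\[
|m(x)-m(y)|\le\frac{C|x-y|}{d(x)d(y)} .
\]
For $d(y)\ge\eps$, it follows that
\[
\int|k|\,dx\le C,\qquad\int|k|\,|m(x)-m(y)|\,dx\le C\eps\,d(y)^{-2}.
\]
Integrate the term $-\partial_yk$ by parts against $H1_{\{d>\eps\}}$, whose variation is at most $\tv H+2\sup|H|$. For the remaining term, use $\int_{\{d>\eps\}}\eps\,d^{-2}dy\le2$.
\end{proof}

\end{document}
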